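\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\DeclareMathOperator{\tr}{Trace}
\newcommand{\VSI}{\mathrm{VSI}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{A concave voltage stability margin for radial networks with nonnegative demands or uniform R/X ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the determinant of the branch flow Jacobian of a radial network with $n$ lines depends on the power demands.
We prove that its $n$-th root is concave on the whole voltage stability region in two cases: nonnegative demands with arbitrary R/X ratios, and arbitrary generation with a uniform R/X ratio.
In both cases a lower bound on the exact log-determinant voltage stability index is therefore a convex constraint, with no relaxation or linearization of the power flow equations.
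For nonnegative demands and R/X ratios bounded away from zero and infinity, we also prove that the negative of the index is, after scaling, a self-concordant barrier against voltage collapse.
The self-concordance constant of the negative log-determinant is bounded in terms of the extreme R/X ratios only, independently of the size, topology and loading of the network.
Three-bus examples show that concavity can fail when generation and different R/X ratios are combined, and that the dependence on the ratios cannot be removed.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An operator who schedules flexible demand on a congested feeder needs to do more than measure the margin from voltage collapse.
The margin has to be imposed as a constraint, verified over a set of uncertain demands, and sometimes maximized.
Whether these tasks are tractable depends on the shape of the margin as a function of the demands.

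Collapse occurs where the power flow Jacobian becomes singular \citep{Cutsem1998}.
For a radial network with $n$ lines, \cite{Aolaritei2016,Aolaritei2018} reduced the Jacobian of the branch flow model to an $n\times n$ matrix $J$ and introduced the \emph{voltage stability index} $\VSI=\frac1n\ln\det J$.
They proposed $\VSI\ge\VSI_{\min}$ as an operating rule and analyzed a diagonal approximation of the index under monodirectional flows.
They also suggested using that approximation as a barrier in optimal power flow, and left the case of generation open.

Their analysis does not say whether the demands that obey the rule form a convex set, or whether the index has the properties that make a barrier useful.
Matrix theory does not answer these questions.
The matrix $J$ is not symmetric, it depends on the demands through the solution of nonlinear equations, and $\ln\det$ is not concave on $M$-matrices, as the function $\ln(1-ab)$ shows.

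The convexity results that we know concern other objects.
Conic relaxations of radial power flow are exact under suitable conditions \citep{Farivar2013,Gan2015}.
The set of solvable demands is convex for a uniform R/X ratio \citep{Dvijotham2017,Dymarsky2018}, and in general it is not convex otherwise \citep{Dymarsky2018}.
The energy function of \cite{Dvijotham2015} is convex on a domain of voltage coordinates, for fixed injections.
Fixed-point theorems give inner approximations of the solvable set \citep{Bolognani2016,Nguyen2017}.

Closer to our purpose, \cite{Cui2018} obtained a convex voltage stability constraint by replacing the Jacobian with a sufficient condition for its nonsingularity, for fixed load powers.
Recently, \cite{Dai2026} studied regularity of subtrees and the signs of first-order sensitivities in the branch flow model.
To our knowledge, no earlier work determines the curvature of the determinant itself.

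We prove two results on the exact index, in a balanced radial network with series impedances and constant power buses.
\begin{itemize}
\item If the demands are nonnegative, or if the R/X ratio is uniform, then $\VSI$ is strictly concave and $(\det J)^{1/n}$ is concave on the entire voltage stability region (Theorem~\ref{thm:concave}).
This is a power flow counterpart of Minkowski's determinant inequality.
\item If the demands are nonnegative and the R/X ratios are bounded away from $0$ and $\infty$, then $-\ln\det J$ is self-concordant in the sense of \cite{Nesterov1994}, with a constant that depends only on those bounds (Theorem~\ref{thm:sc}).
\end{itemize}
The main step is an inequality between the mutual sensitivities of two lines.
It shows that the Hessian of $-\ln\det J$ is a sum of nonnegative terms, each involving one line or one pair of lines.

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:char} describes its voltage stability region.
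Concavity is proved in Section~\ref{sec:concave} and self-concordance in Section~\ref{sec:sc}.
Section~\ref{sec:appl} gives operational consequences and the two examples.

\section{Power distribution network model}
\label{sec:model}

The network is a tree with buses $0,\dots,n$, rooted at the substation $0$.
Line $j$ joins bus $j\ge1$ to its parent $\pi(j)$.
We write $j\preceq k$ if $j$ is on the path from $0$ to $k$, and $j\prec k$ if in addition $j\neq k$.
The last bus common to the paths to $j$ and $k$ is $j\wedge k$.
Free indices and summation indices range over $1,\dots,n$, while $\pi(j)$ and $j\wedge k$ may be $0$.

Complex quantities are regarded as vectors $y=(y^p,y^q)\in\R^2$, with inner product $y\cdot y'$ and norm $|y|$.
Inequalities between vectors or matrices are entrywise.
Line $j$ has impedance $z_j=(r_j,x_j)\ge0$, $z_j\ne0$, and squared current magnitude $\ell_j$.
Its sending-end and receiving-end powers are $S_j$ and $R_j$.
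Bus $j$ has net demand $s_j=(p_j,q_j)$ and squared voltage magnitude $v_j$.

\subsection{Branch flow model}

The parameters are $\xi=(v_0,s_1,\dots,s_n)$.
The equations
\begin{equation}
\begin{gathered}
R_j=s_j+\sum_{\pi(k)=j}S_k,\qquad S_j=R_j+z_j\ell_j,\\
v_{\pi(j)}=v_j+2z_j\cdot R_j+|z_j|^2\ell_j
\end{gathered}
\label{eq:lin}
\end{equation}
define $R$, $S$ and $v$ as linear functions of $(\ell,\xi)$.
The branch flow model \citep{Baran1989,Farivar2013} is completed by
\begin{equation}
f_j:=v_j\ell_j-|R_j|^2=v_{\pi(j)}\ell_j-|S_j|^2=0,
\label{eq:quad}
\end{equation}
where the two expressions for $f_j$ agree by \eqref{eq:lin}.
We work under either of two assumptions, each with its own convex parameter set $\mathcal P$.

\begin{assum}[Nonnegative demands]
\label{ass:L}
The R/X ratios are arbitrary and $\mathcal P=\{\xi: v_0>0,\ s\ge0\}$.
\end{assum}

\begin{assum}[Uniform R/X ratio]
\label{ass:U}
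All the $z_j$ are parallel and $\mathcal P=\{\xi: v_0>0\}$.
\end{assum}

A common rotation of all impedances and powers preserves \eqref{eq:lin} and \eqref{eq:quad}.
Under Assumption~\ref{ass:U} we may therefore take $z_j=|z_j|\mathbf e_1$, where $\mathbf e_1=(1,0)$.

\section{Characterization of voltage stability}
\label{sec:char}

The matrix $J=\partial f/\partial\ell$ is the reduced power flow Jacobian of \cite{Aolaritei2016}.
We use their definition of voltage stability, with the continuation from the flat solution $\ell=0$, $s=0$, $v_0=1$ carried out inside $\mathcal P$.

\emph{Definition.} The \emph{voltage stability region} $\mathcal S$ is the connected component of the flat solution in
\[
\{(\ell,\xi):\ \xi\in\mathcal P,\ f=0,\ \det J\ne0\}.
\]
Its projection on $\mathcal P$ is denoted by $\Omega$.
On $\mathcal S$ we set
\[
F=-\ln\det J=-n\,\VSI .
\]

\subsection{Linearization along a line}

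Fix a solution at which all voltages are positive.
A \emph{variation} $\eta=(\delta\ell,\delta\xi)$ induces $\delta R$, $\delta S$, $\delta v$ through \eqref{eq:lin}.
We describe it by the coordinates
\[
d_j=-\frac{\delta v_j}{v_j},\qquad w_j=\delta R_j+d_jR_j,\qquad \varepsilon_j=\nabla f_j[\eta],
\]
with $d_0=-\delta v_0/v_0$.
We also set
\begin{equation}
\nu_j=\frac{z_j}{v_{\pi(j)}}+\frac{|z_j|^2R_j}{v_jv_{\pi(j)}},
\qquad\text{so that}\quad |\nu_j|^2=\frac{|z_j|^2}{v_jv_{\pi(j)}} .
\label{eq:nu}
\end{equation}
When a computation involves only line $j$, we often omit the index $j$ and write $i=\pi(j)$ and $u=v_i$.

\begin{lem}
\label{lem:line}
For all variations $\eta,\tilde\eta$ the following hold.
\begin{itemize}
\item[i)] $\nabla^2f_j=-2B_j$, where
\[
B_j(\eta,\tilde\eta)=w_j\cdot\tilde w_j+\tfrac12(d_j\tilde\varepsilon_j+\tilde d_j\varepsilon_j).
\]
\item[ii)] $d_j=d_i+2\nu_j\cdot w_j+|\nu_j|^2\varepsilon_j$.
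\item[iii)] $\delta S_j+d_iS_j=O_j(w_j+\varepsilon_j\nu_j)$, for an orthogonal matrix $O_j$ that does not depend on $\eta$.
\end{itemize}
\end{lem}
\begin{pf}
By the definition of $\varepsilon$,
\begin{equation}
v\,\delta\ell=\varepsilon+v\ell d+2R\cdot\delta R .
\label{eq:dl}
\end{equation}
Together with $v\ell=|R|^2$, this gives $|\delta R|^2-\delta v\,\delta\ell=|w|^2+d\varepsilon$, and i) follows by polarization.
Substituting \eqref{eq:dl} and $\delta R=w-dR$ in $\delta u=\delta v+2z\cdot\delta R+|z|^2\delta\ell$ gives ii).

Let $\hat w=\delta S+d_iS$.
Repeating the first computation with the second expression for $f_j$ yields $|\hat w|^2+d_i\varepsilon=|w|^2+d\varepsilon$.
By ii), $|\hat w|=|w+\varepsilon\nu|$.
Both vectors are linear functions of $(d,w,\varepsilon)\in\R^4$, so they differ by a linear isometry.
$\hfill\square$
\end{pf}

\subsection{Factorization of the determinant}

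Starting from the leaves, and as long as $\lambda_j\neq0$, define
\begin{equation}
\begin{gathered}
\sigma_j=\sum_{\pi(k)=j}\hat\sigma_k,\quad \theta_j=R_j+\sigma_j,\quad \lambda_j=1-2\nu_j\cdot\theta_j,\\
\hat\sigma_j=\frac1{\lambda_j}\Big(\sigma_j+\big(\ell_j+2R_j\cdot\sigma_j/v_j\big)z_j\Big).
\end{gathered}
\label{eq:sweep}
\end{equation}
Expanding $\lambda_j$ gives
\begin{equation}
u\lambda=v-|z|^2\ell-2u\,\nu\cdot\sigma .
\label{eq:pivot}
\end{equation}
Consider a variation in which $\delta R_j=\sigma_jd_j+b$, that is, $w_j=\theta_jd_j+b$.
Lemma~\ref{lem:line} gives
\begin{equation}
\begin{aligned}
\lambda_jd_j&=d_i+2\nu_j\cdot b+|\nu_j|^2\varepsilon_j,\\
\delta S_j&=\hat\sigma_jd_i+T_jb+\varepsilon_jt_j,
\end{aligned}
\label{eq:local}
\end{equation}
where
\[
T_j=O_j\Big(I+\frac{2\theta_j\nu_j^T}{\lambda_j}\Big),\qquad
t_j=O_j\Big(\nu_j+\frac{|\nu_j|^2\theta_j}{\lambda_j}\Big).
\]
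The coefficient of $d_i$ in $\delta S_j$ is $\hat\sigma_j$ by \eqref{eq:dl}, and it is $O_j\theta_j/\lambda_j-S_j$ by Lemma~\ref{lem:line}.
Hence
\begin{equation}
\frac{O_j\theta_j}{\lambda_j}=S_j+\hat\sigma_j,\qquad
\theta_j=s_j+\sum_{\pi(k)=j}\frac{O_k\theta_k}{\lambda_k}.
\label{eq:theta}
\end{equation}

We call a solution \emph{regular} if $\xi\in\mathcal P$, all voltages are positive, and $v_j>|z_j|^2\ell_j$ and $\lambda_j>0$ for all $j$.
The next lemma collects the signs that we need.
Related sign properties appear in \cite{Gan2015} and \cite{Dai2026}.

\begin{lem}
\label{lem:signs}
At a regular solution the following hold for each line, whose index is omitted.
\begin{itemize}
\item[i)] Under Assumption~\ref{ass:L}, the vectors $\nu,\sigma,\theta,O\theta$ are nonnegative, $\lambda\le1$, $2z\cdot\sigma<v\le u$, $T\ge I$, and
\[
|\nu|^2\sigma+z/v\ \le\ t\ \le\ T\nu .
\]
If a convex cone $\mathcal K\subseteq\R^2_+$ contains all the impedances, then $t\in\mathcal K$ and $T\mathcal K\subseteq\mathcal K$.
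\item[ii)] Under Assumption~\ref{ass:U}, $\nu^p>0$, $\sigma^p\ge0$, $\sigma^q=0$, and
\[
T\mathbf e_1=\frac{\mathbf e_1}\lambda,\qquad t=\frac{|\nu|^2(1+\lambda)}{2\nu^p\lambda}\,\mathbf e_1 .
\]
\item[iii)] Under either assumption, $u\lambda\le v-|z|^2\ell$, and
\begin{equation}
\det J=\prod_j v_{\pi(j)}\lambda_j .
\label{eq:det}
\end{equation}
\end{itemize}
\end{lem}
\begin{pf}
We use induction from the leaves.

\emph{i)} We have $\ell\ge0$, hence $R,\nu\ge0$ and $u\ge v$.
By \eqref{eq:sweep}, $\sigma$ and $\hat\sigma$ are nonnegative combinations of impedances.
Thus $\theta\ge0$, $\lambda\le1$, and $O\theta\ge0$ by \eqref{eq:theta}.
Since $u\nu\ge z$, \eqref{eq:pivot} gives $2z\cdot\sigma<v$.
Take $d_i=0$, $b\ge0$, $\varepsilon\ge0$ in \eqref{eq:local}.
Then $d\ge|\nu|^2\varepsilon$, and $\delta\ell\ge\varepsilon/v$ by \eqref{eq:dl}.
The identity $Tb+\varepsilon t=b+\sigma d+z\,\delta\ell$ now gives $T\ge I$, the lower bound on $t$, and the statements on $\mathcal K$.
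Finally, $T\nu-t=|\nu|^2O\theta/\lambda\ge0$.

\emph{ii)} Since $\sigma^q=z^q=0$, we have $\delta S^q=b^q$.
Let $\bar\lambda=(v-|z|^2\ell)/u\in(0,v/u]$.
From \eqref{eq:lin} and \eqref{eq:nu}, $2\nu^pv/|z|=1+\bar\lambda$, so $\nu^p>0$.
By \eqref{eq:pivot}, $\lambda=\bar\lambda-2\nu^p\sigma^p\le\bar\lambda$.
The linearized voltage equation reads $|z|(\delta R^p+\delta S^p)=vd-ud_i$, so
\[
\delta S^p=\frac{1+\lambda}{2\nu^p}\,d-b^p-\frac u{|z|}\,d_i .
\]
Inserting $d$ from \eqref{eq:local} gives the formulas for $T\mathbf e_1$ and $t$, as well as
\[
\hat\sigma^p=\frac{1+1/\lambda}{2\nu^p}-\frac u{|z|}\ \ge\ \frac v{|z|\bar\lambda}-\frac u{|z|}\ \ge0 .
\]

\emph{iii)} The inequality follows from \eqref{eq:pivot}, because $\nu\cdot\sigma\ge0$.
Let $J_j$ be the Jacobian of the subnetwork of lines $k\succeq j$, with $v_i$ as a parameter.
For $\delta s=0$ consider the linear map
\[
\big((\delta\ell_k)_{k\succeq j},\delta v_j\big)\mapsto\big((\varepsilon_k)_{k\succeq j},\delta v_i\big).
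\]
Its determinant is $\det J_j$, because $\delta v_i-\delta v_j$ depends only on $\delta\ell$.
Now eliminate the $\delta\ell_k$ with $k\succ j$ by setting the corresponding $\varepsilon_k$ to zero.
This contributes the factor $\prod_{\pi(k)=j}\det J_k$, and gives $\delta R_j=\sigma_jd_j$ by \eqref{eq:local}.
In the remaining $2\times2$ map, the coefficient of $\delta\ell_j$ in $\varepsilon_j$ is $v$, and $\varepsilon_j=0$ gives $\delta v_i=(u\lambda/v)\,\delta v_j$.
Its determinant is therefore $u\lambda$.
$\hfill\square$
\end{pf}

\begin{lem}
\label{lem:compact}
Under Assumption~\ref{ass:L} or~\ref{ass:U}, every point of $\mathcal S$ is regular.
For every compact $\mathcal C\subset\mathcal P$ and $c>0$, the set $\{(\ell,\xi)\in\mathcal S:\xi\in\mathcal C,\ \det J\ge c\}$ is compact.
\end{lem}
\begin{pf}
The flat solution is regular, and regularity is an open condition in $\mathcal S$.
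Take a sequence of regular solutions with $\xi\in\mathcal C$ and $\det J\ge c$.
Since $\ell\ge0$ and $z_j\cdot z_k\ge0$, \eqref{eq:lin} bounds each $v_j$ from above by its value at $\ell=0$.
Then $|z_j|^2\ell_j<v_j$ bounds $\ell$, and a subsequence converges.

By Lemma~\ref{lem:signs} iii), the factors in \eqref{eq:det} are bounded above, and hence bounded away from zero.
So $v_j-|z_j|^2\ell_j>0$ in the limit.
By induction from the leaves, the $\lambda_j$ converge to the values given by \eqref{eq:sweep} at the limit point, and these are positive.
The limit is thus regular.
Regular points are therefore also closed in the connected set $\mathcal S$, and both claims follow.
$\hfill\square$
\end{pf}

\begin{rem}[Distributed computation]
Formula \eqref{eq:det} is Gaussian elimination on the tree.
Each bus evaluates \eqref{eq:sweep} from local measurements and sends the two numbers $\hat\sigma_j$ to its parent.
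The exact $\VSI$ is then the mean of the local terms $\ln(v_{\pi(j)}\lambda_j)$.
\end{rem}

\section{Concavity of the voltage stability index}
\label{sec:concave}

We now fix a point of $\mathcal S$.
By the implicit function theorem, $\ell$ and $F$ are locally analytic functions of $\xi$.
Derivatives refer to these local functions, also when $\xi$ is on the boundary of $\mathcal P$.

\subsection{Derivatives of the index}

Let $\eta^k$ be the variation with $\delta\xi=0$, $\varepsilon_k=1$, and $\varepsilon_j=0$ for $j\ne k$.
Denote its coordinates at line $j$ by $w_{jk}$ and $d_{jk}$.
Applying \eqref{eq:local} from the leaves gives
\begin{equation}
w_{jk}=\theta_jd_{jk}+b_{jk},\qquad \lambda_jd_{jk}=d_{\pi(j)k}+h_{jk},
\label{eq:resp}
\end{equation}
with $d_{0k}=0$ and
\begin{gather*}
b_{\pi(k)k}=t_k,\qquad b_{\pi(j)k}=T_jb_{jk}\ \ (j\prec k),\\
b_{jk}=0\ \ (j\not\prec k),\\
h_{kk}=|\nu_k|^2,\qquad h_{jk}=2\nu_j\cdot b_{jk}\ \ (j\ne k).
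\end{gather*}
Let $D_j=\prod_{e\preceq j}\lambda_e^{-1}$ and $D_0=1$. Then
\begin{equation}
\frac{d_{jk}}{D_j}=\sum_{e\preceq j\wedge k}\frac{h_{ek}}{D_{\pi(e)}} .
\label{eq:green}
\end{equation}
Under either assumption $h_{ek}\ge0$, so $d_{jk}\ge0$ and $d_{jj}>0$.
Define also $\zeta_0=0$ and $\zeta_j=(\nu_j+T_j^T\zeta_{\pi(j)})/\lambda_j$.
Induction from the root gives
\begin{equation}
\begin{aligned}
d_{jk}&=2\zeta_j\cdot b_{jk}\qquad(j\prec k),\\
\lambda_jd_{jj}&=|\nu_j|^2+2\zeta_{\pi(j)}\cdot t_j .
\end{aligned}
\label{eq:zeta}
\end{equation}
Finally, set $\gamma_{jk}=B_j(\eta^j,\eta^k)$ and $\mu_k=\sum_j\gamma_{jk}$.
Explicitly,
\begin{equation}
\begin{aligned}
\gamma_{jk}&=d_{jj}\,\theta_j\cdot w_{jk}+\tfrac12d_{jk}\qquad(j\ne k),\\
\gamma_{jj}&=|w_{jj}|^2+d_{jj}.
\end{aligned}
\label{eq:gamma}
\end{equation}

Fix a direction $\dot\xi$.
Let $\eta',\eta'',\eta'''$ be the derivatives of the solution $(\ell,\xi)$ along $\xi+\tau\dot\xi$ at $\tau=0$, and let $F',F'',F'''$ be those of $F$.
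From now on, $w_j$ and $d_j$ with a single index are the coordinates of $\eta'$.
Define
\begin{gather*}
N_{jk}=2B_j(\eta',\eta^k),\qquad P_{jk}=2B_j(\eta'',\eta^k),\\
\Lambda=\sum_jN_{jj}^2,\qquad Q=\sum_k\mu_k|w_k|^2 .
\end{gather*}

\begin{lem}
\label{lem:deriv}
We have $\eta''=2\sum_k|w_k|^2\eta^k$ and
\begin{align}
F''&=\Lambda+4Q+4\sum_{j\ne k}(w_j\cdot w_{jk})(w_k\cdot w_{kj}),\label{eq:F2}\\
F'''&=2\tr N^3+3\tr NP\notag\\
&\qquad+12\sum_{j,k}\mu_jN_{jk}|w_k|^2 .\label{eq:F3}
\end{align}
\end{lem}
\begin{pf}
Differentiating $f_j=0$ three times shows that the coordinate $\varepsilon_j$ equals $0$ for $\eta'$, $2|w_j|^2$ for $\eta''$, and $6B_j(\eta',\eta'')$ for $\eta'''$.
This gives the formula for $\eta''$, and also
\[
N_{jk}=2w_j\cdot w_{jk}\ \ (j\ne k),\qquad N_{jj}=2w_j\cdot w_{jj}+d_j .
\]
Let $U_{jk}=2B_j(\eta''',\eta^k)$. Since $f$ is quadratic,
\[
J(\tau)J(0)^{-1}=I-\tau N-\tfrac{\tau^2}2P-\tfrac{\tau^3}6U+O(\tau^4).
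\]
Expanding the logarithm of the determinant yields
\begin{align*}
F''&=\tr N^2+\tr P,\\
F'''&=2\tr N^3+3\tr NP+\tr U .
\end{align*}
It remains to note that $P_{jj}=4\sum_k\gamma_{jk}|w_k|^2$, that $\tr U=12\sum_j\mu_jB_j(\eta',\eta'')$, and that $B_j(\eta',\eta'')=\sum_kN_{jk}|w_k|^2$.
$\hfill\square$
\end{pf}

\subsection{An inequality for pairs of lines}

The last sum in \eqref{eq:F2} has no definite sign, and we will dominate it by $Q$, one pair of lines at a time.
With different R/X ratios the vectors involved are not parallel.
We control them through two quantities that do not decrease on the way to the substation.

\begin{lem}
\label{lem:path}
Let Assumption~\ref{ass:L} hold and fix $k$ with $\theta_k\ne0$. Define
\[
\rho_k=\frac1{2|\theta_k|^2},\qquad \rho_{\pi(j)}=\lambda_j\rho_j+h_{jk}\quad(j\preceq k),
\]
and let $y=\rho_k\theta_k$ and $\beta=\min(t_k^p,t_k^q)$.
Then $(\rho_j+d_{jk})/D_j$ is the same for all $j\preceq k$.
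Moreover, for $j\prec k$, the vectors $a=\rho_j\theta_j$ and $b=b_{jk}$ satisfy
\begin{align*}
\Phi&:=|a|^2-|b|^2\ \ge\ |y|^2,\\
\Psi&:=b\cdot(a-b)\ \ge\ -\beta^2-\beta|y| .
\end{align*}
\end{lem}
\begin{pf}
The first claim follows from \eqref{eq:resp}.
For the second, we follow the pair $(a,b)$ from line $k$ towards the root.

\emph{Initial value.} Omit the index $k$ and start from
\[
a=\rho_{\pi(k)}\frac{O\theta}\lambda=O\Big(y+\frac{|\nu|^2\theta}\lambda\Big),\qquad b=t .
\]
Using $\theta\cdot y=\frac12$ and $\lambda=1-2\nu\cdot\theta$, we find
\[
\Psi=\nu\cdot y-\tfrac12|\nu|^2,\qquad \Phi=|y-\nu|^2+2\Psi=|y|^2 .
\]
The two coordinates play symmetric roles, so suppose that $r\ge x$.
By Lemma~\ref{lem:signs} i),
\[
-\Psi\le\tfrac12|\nu|^2\le r^2/v^2\le(t^p)^2 .
\]
Also, by \eqref{eq:nu},
\[
-\Psi=(|\nu|^2\theta-\nu)\cdot y=(|\nu|^2\sigma-z/u)\cdot y .
\]
Since $2r\sigma^p<v$, we have $|\nu|^2\sigma^p\le2r^2\sigma^p/(uv)\le r/u$.
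Hence $-\Psi\le|\nu|^2\sigma^qy^q\le t^q|y|$.
One of $t^p,t^q$ equals $\beta$, so the initial pair satisfies both bounds.

\emph{Arriving at a bus $j$.} By \eqref{eq:theta}, the vector $\rho_j\theta_j$ is obtained by adding a nonnegative vector to $a$, while $b$ is unchanged.
Since $a,b\ge0$, neither $\Phi$ nor $\Psi$ decreases.

\emph{Crossing line $j$.} With $c=h_{jk}/(\lambda_j\rho_j)\ge0$, the new pair is
\[
\big(\rho_{\pi(j)}O_j\theta_j/\lambda_j,\ T_jb\big)=\big(O_j(a+ca),\ O_j(b+ca)\big).
\]
Thus $\Psi$ and $\Phi$ increase by $c\,a\cdot(a-b)$ and $2c\,a\cdot(a-b)$, respectively.
These amounts are nonnegative because $|a|\ge|b|$.
$\hfill\square$
\end{pf}

\begin{lem}
\label{lem:pair}
Under Assumption~\ref{ass:L} or~\ref{ass:U}, for all $j\ne k$ we have $\gamma_{jk}\ge0$ and
\begin{equation}
|w_{jk}|^2\,|w_{kj}|^2\le\gamma_{jk}\,\gamma_{kj}.
\label{eq:pair}
\end{equation}
\end{lem}
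\begin{pf}
If $j\not\preceq k$, then
\begin{equation}
w_{jk}=\theta_jd_{jk},\qquad \gamma_{jk}=d_{jk}\big(|\theta_j|^2d_{jj}+\tfrac12\big)\ge0 .
\label{eq:off}
\end{equation}
If neither line is upstream of the other, \eqref{eq:pair} follows from $d_{jk}d_{kj}\le d_{jj}d_{kk}$, which is a consequence of \eqref{eq:green}.

Let then $j\prec k$.
Formula \eqref{eq:off} applies to the pair $(k,j)$, and $d_{kj}=d_{jj}D_k/D_j$.
Below, $\theta,\nu,\lambda$ refer to line $j$, and $b=b_{jk}$.

\emph{Under Assumption~\ref{ass:L}.}
Here $\gamma_{jk}\ge0$ by \eqref{eq:gamma}.
If $\theta_k=0$, then $w_{kj}=0$ and there is nothing more to prove.
Otherwise, Lemma~\ref{lem:path} gives
\[
\gamma_{kj}=|\theta_k|^2d_{kj}(d_{kk}+\rho_k)=|w_{kj}|^2\,\frac{\rho_j+d_{jk}}{d_{jj}} .
\]
It suffices to show that $E:=(\rho_j+d_{jk})\gamma_{jk}/d_{jj}-|w_{jk}|^2$ is nonnegative.
With $c=d_{jk}/\rho_j$ we have $w_{jk}=b+ca$, and so
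\[
E=\Psi+c(\Phi-\Psi)+\frac{(\rho_j+d_{jk})d_{jk}}{2d_{jj}} .
\]
Since $\Phi-\Psi=a\cdot(a-b)\ge0$, we are done if $\Psi\ge0$.

Let $\Psi<0$, which forces $\beta>0$.
By Lemma~\ref{lem:signs} i), $b\ge t_k$ and $\zeta_j\ge\nu\ge0$.
Then \eqref{eq:zeta} and $t_j\le T_j\nu$ give
\[
d_{jk}\ge2\beta|\zeta_j|>0,\qquad d_{jj}\le2\zeta_j\cdot\nu\le2|\zeta_j|^2 .
\]
Hence $d_{jk}^2\ge2\beta^2d_{jj}$ and $c>0$. Therefore
\[
E\ge-\beta^2-\beta|y|+c|y|^2+\Big(1+\frac1c\Big)\beta^2\ge\beta|y|\ge0 .
\]

\emph{Under Assumption~\ref{ass:U}.}
By \eqref{eq:green}, $d_{kk}\ge d_{jk}D_k/D_j>0$, so $\gamma_{kj}\ge|w_{kj}|^2d_{jk}/d_{jj}$.
Both claims follow once we show that $d_{jk}\gamma_{jk}\ge d_{jj}|w_{jk}|^2$.
We have $b=b^p\mathbf e_1$ and $d_{jk}=2\zeta_j^pb^p$, so
\begin{align*}
d_{jk}\gamma_{jk}-d_{jj}|w_{jk}|^2&=\tfrac12d_{jk}^2-d_{jj}\,b\cdot w_{jk}\\
&=(b^p)^2\big[2(\zeta_j^p)^2-d_{jj}(1+2\theta^p\zeta_j^p)\big].
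\end{align*}
Set $Z=\zeta^p_{\pi(j)}\ge0$, $W=\nu^p\lambda+Z$, and $c=2(\nu^p)^2/|\nu|^2-1\le1$.
Since $\theta^q=R_j^q=\nu^q/|\nu|^2$, the definition of $\lambda$ gives $2\nu^p\theta^p=c-\lambda$.
By Lemma~\ref{lem:signs} ii) and \eqref{eq:zeta},
\begin{gather*}
\zeta_j^p=\frac W{\lambda^2},\qquad d_{jj}=\frac{|\nu|^2(W+\lambda Z)}{\nu^p\lambda^2},\\
1+2\theta^p\zeta_j^p=\frac{cW-\lambda Z}{\nu^p\lambda^2}.
\end{gather*}
Finally, $(W+\lambda Z)(cW-\lambda Z)\le cW^2\le2(\nu^p)^2W^2/|\nu|^2$, so the bracket is nonnegative.
$\hfill\square$
\end{pf}

\subsection{Concavity on the voltage stability region}

We can now prove the first main result.
Part i) is essentially known from \cite{Gan2015} and \cite{Dvijotham2017}.
It is included because it makes $F$ a function of $\xi$, and it follows from the same argument.

\begin{thm}
\label{thm:concave}
Under Assumption~\ref{ass:L} or~\ref{ass:U} the following hold.
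\begin{itemize}
\item[i)] $\Omega$ is a convex cone, open in $\mathcal P$, and each $\xi\in\Omega$ has exactly one solution in $\mathcal S$.
\item[ii)] The Hessian of $\VSI$ is negative definite on $\Omega$, and $\VSI\to-\infty$ when $\xi$ tends to a point of $\mathcal P\setminus\Omega$.
\item[iii)] $(F')^2\le nF''$ in every direction. Equivalently, $e^{\VSI}=(\det J)^{1/n}$ is concave on $\Omega$.
\end{itemize}
\end{thm}
\begin{pf}
In \eqref{eq:F2}, the terms associated with an unordered pair $j\ne k$ add up to four times
\[
\gamma_{jk}|w_k|^2+\gamma_{kj}|w_j|^2+2(w_j\cdot w_{jk})(w_k\cdot w_{kj}),
\]
which is nonnegative by Lemma~\ref{lem:pair}. Hence
\[
F''\ge\sum_j\big(N_{jj}^2+4\gamma_{jj}|w_j|^2\big)\ge0 .
\]
If $F''=0$, then all $w_j$ and $d_j$ vanish.
So $\delta R_j=0$, $\delta v_j=0$, $\delta\ell_j=0$ by \eqref{eq:dl}, and $\dot\xi=0$ by \eqref{eq:lin}.

We next pass from local to global convexity.
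By the implicit function theorem, the projection $\mathcal S\to\mathcal P$ is a local homeomorphism.
Fix a point of $\mathcal S$.
Let $\mathcal A$ be the set of points joined to it by a path in $\mathcal S$ whose projection is a linearly parametrized segment.
The set $\mathcal A$ is nonempty, and it is open because $\mathcal P$ is convex.

Take a sequence in $\mathcal A$ that converges in $\mathcal S$.
Along each of the corresponding paths $F$ is convex, hence bounded above by its values at the endpoints.
By Lemma~\ref{lem:compact}, all these paths lie in one compact subset of $\mathcal S$.
There $J^{-1}$ is bounded, so the paths are uniformly Lipschitz, and a subsequence converges to a path of the same kind.
Thus $\mathcal A$ is closed, and $\mathcal A=\mathcal S$.
It follows that $\Omega$ is convex.
Two points of $\mathcal S$ with the same $\xi$ are joined by a path in a discrete fiber, so they coincide.
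The divergence in ii) follows from Lemma~\ref{lem:compact}.

Scaling $(\ell,\xi)$ by $c>0$ preserves $\mathcal S$ and multiplies $J$ by $c$.
So $\Omega$ is a cone and $F(c\xi)=F(\xi)-n\ln c$.
Differentiating gives $\nabla^2F\,\xi=-\nabla F$ and $\xi^T\nabla^2F\,\xi=n$.
The Cauchy--Schwarz inequality for $\nabla^2F$ then yields iii).
$\hfill\square$
\end{pf}

Since $\det J$ is homogeneous of degree $n$ in $\xi$, no power larger than $1/n$ is concave on $\Omega$.
The normalization by $n$, which \cite{Aolaritei2016} chose on heuristic grounds, is thus the critical one.

\section{The index as a self-concordant barrier}
\label{sec:sc}

Throughout this section Assumption~\ref{ass:L} holds, and
\begin{equation}
|z_j|\le\kappa\min(r_j,x_j)\qquad\text{for all }j .
\label{eq:kappa}
\end{equation}
Note that $\kappa\ge\sqrt2$. We set $H=3\kappa$.

The convex cone $\mathcal K=\{b:|b|\le\kappa\min(b^p,b^q)\}$ contains the impedances.
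By Lemma~\ref{lem:signs} i), it contains all $t_j$ and $b_{jk}$.
For $0\ne b\in\mathcal K$ and $y\ge0$,
\begin{equation}
y\le\kappa|y|\,b/|b|,\qquad y\cdot b\ge|y||b|/\kappa .
\label{eq:cone}
\end{equation}
We will use freely that all $w_{jk}$, $b_{jk}$, $\theta_j$, $\nu_j$ and $T_j$ are nonnegative, and that $\lambda_j\le1$.

\subsection{Comparison of sensitivities}

The next two lemmas are modeled on the Harnack and 3G inequalities of potential theory.
Their constants do not accumulate along a feeder.
Let $m_{jk}=|b_{jk}|>0$ for $j\prec k$, and $m_{jj}=|\nu_j|$.

\begin{lem}
\label{lem:harnack}
If $j\preceq k$ and $j\preceq k'$, then for all $e\preceq j$
\[
\frac{h_{ek}}{m_{jk}}\le H\frac{h_{ek'}}{m_{jk'}},\qquad
\frac{d_{ek}}{m_{jk}}\le H\frac{d_{ek'}}{m_{jk'}} .
\]
For $e\prec j$ the same inequality holds for $b_{ek}$ and $b_{ek'}$.
\end{lem}
\begin{pf}
All these quantities are obtained from $h_{jk}$ and $b_{\pi(j)k}$ by nonnegative linear maps that do not depend on $k$.
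It suffices to compare these two.

Let $y=b_{jk}$ if $k\ne j$, and $y=\nu_j$ if $k=j$.
Then $|y|=m_{jk}$, $h_{jk}\le2\nu_j\cdot y$ and $b_{\pi(j)k}\le T_jy$.
If $k'\ne j$, apply \eqref{eq:cone} with $b=b_{jk'}$.
If $k'=j$, then $h_{jk}/m_{jk}\le2|\nu_j|=2h_{jj}/m_{jj}$.
Moreover, with $c=|\theta_j||\nu_j|/\lambda_j$,
\[
\frac{|T_jy|}{|y|}\le1+2c\le3\sqrt{1+c^2}\le3\frac{|t_j|}{m_{jj}},
\]
and we apply \eqref{eq:cone} to $T_jy$ with $b=t_j$.
$\hfill\square$
\end{pf}

\begin{lem}
\label{lem:3G}
For every $k$, $\ \sum_j\mu_j|w_{jk}|^2\le25\kappa^2\mu_k^2$.
\end{lem}
\begin{pf}
We show that $\gamma_{lj}|w_{jk}|^2\le25\kappa^2\gamma_{lk}\gamma_{jk}$ for all $l,j$.
The claim then follows by summation.

This is clear if $j=k$ or $w_{jk}=0$.
Otherwise $d_{jk}>0$, and we can set $c=|w_{jk}|^2/\gamma_{jk}$.
By \eqref{eq:gamma}, allowing a factor $2$ for $l=j$, it suffices to prove
\begin{equation}
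c\,d_{lj}\le12\kappa^2d_{lk},\qquad c\,\theta_l\cdot w_{lj}\le12\kappa^2\,\theta_l\cdot w_{lk}.
\label{eq:dom}
\end{equation}
It is also enough to consider $l\preceq j$.
Indeed, for any other $l$ and $e=l\wedge j$ we have $d_{lj}/D_l=d_{ej}/D_e$ and $w_{lj}=\theta_ld_{lj}$, while $d_{lk}/D_l\ge d_{ek}/D_e$ and $w_{lk}\ge\theta_ld_{lk}$.

\emph{Case $j\prec k$.} Let $\varrho=m_{jk}/m_{jj}$.
We have $|w_{jk}|\le|\theta_j|d_{jk}+m_{jk}$ and $\gamma_{jk}\ge d_{jj}|\theta_j|^2d_{jk}+d_{jk}/2$.
By the Cauchy--Schwarz inequality,
\[
c\le\frac{d_{jk}}{d_{jj}}+\frac{2m_{jk}^2}{d_{jk}}\le H\varrho+\kappa\varrho=4\kappa\varrho .
\]
Here we used Lemma~\ref{lem:harnack} and $d_{jk}\ge h_{jk}\ge2m_{jj}m_{jk}/\kappa$.
Lemma~\ref{lem:harnack} also gives $\varrho d_{lj}\le Hd_{lk}$ and $\varrho b_{lj}\le Hb_{lk}$ for $l\preceq j$.
This proves \eqref{eq:dom}.

\emph{Case $j\not\preceq k$.} Now $\theta_j\neq0$, and $i=j\wedge k$ satisfies $i\neq 0$ and $i\prec j$.
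Apply Lemma~\ref{lem:path} with $j$ in the role of $k$.
By \eqref{eq:off}, $c=d_{jk}/(\rho_j+d_{jj})$.
For $i\preceq l\preceq j$, both $d_{lk}$ and $\rho_l+d_{lj}$ are proportional to $D_l$, so
\[
c=\frac{d_{lk}}{\rho_l+d_{lj}} .
\]
For these $l$ we obtain $c\,d_{lj}\le d_{lk}$.
Since $|b_{lj}|\le\rho_l|\theta_l|$, we also obtain $c\,\theta_l\cdot w_{lj}\le|\theta_l|^2d_{lk}\le\theta_l\cdot w_{lk}$.

For $l\prec i$, let $\varrho=m_{ik}/m_{ij}$.
Lemma~\ref{lem:harnack} gives $c\le d_{ik}/d_{ij}\le H\varrho$, together with $\varrho d_{lj}\le Hd_{lk}$ and $\varrho b_{lj}\le Hb_{lk}$.
So \eqref{eq:dom} holds with the constant $H^2=9\kappa^2$.
$\hfill\square$
\end{pf}

\subsection{A lower bound on the curvature}

The proof of Theorem~\ref{thm:concave} spent all the off-diagonal terms of $Q$.
We now show that a fixed fraction of them can be retained, because the pairs cannot all be unfavorable at once.

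\begin{lem}
\label{lem:lower}
$F''\ge\Lambda+4Q/(5H^4)$.
\end{lem}
\begin{pf}
Define
\begin{align*}
C_{jk}&=|w_j||w_k||w_{jk}||w_{kj}|,\\
G_{jk}&=\tfrac12\big(\gamma_{jk}|w_k|^2+\gamma_{kj}|w_j|^2\big).
\end{align*}
Then $Q=\sum_{j,k}G_{jk}$.
By Lemma~\ref{lem:pair}, $C_{jk}\le G_{jk}$ for $j\ne k$, while $G_{jj}=C_{jj}+d_{jj}|w_j|^2$.

Divide the lines into two classes $E_+$ and $E_-$, according to whether $w_j^p+w_j^q\ge0$ or not.
If $j\in E_\pm$ and $y\ge0$, then $\pm w_j\cdot y\ge-|w_j||y|/\sqrt2$.
So for $j,k$ in the same class,
\[
(w_j\cdot w_{jk})(w_k\cdot w_{kj})\ge-C_{jk}/\sqrt2 .
\]
Let $Q_1$ and $Q_2$ be the sums of $G_{jk}$ over ordered pairs in the same class and in different classes, respectively.
Let $X\le Q_2$ be the sum of $C_{jk}$ over ordered pairs in different classes.
By \eqref{eq:F2},
\begin{equation}
\tfrac14(F''-\Lambda)\ge\big(1-\tfrac1{\sqrt2}\big)Q_1+(Q_2-X).
\label{eq:split}
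\end{equation}
We claim that
\begin{equation}
X\le(H^4+H^3)\,Q_1 .
\label{eq:cross}
\end{equation}
The lemma follows from this claim.
Indeed, let $c=1/(5H^4)$.
Then $Q_2-X\ge c(Q_2-X)\ge cQ_2-\frac14Q_1$, because $H>4$, and $1-1/\sqrt2-\frac14\ge c$.
So the right side of \eqref{eq:split} is at least $cQ$.

To prove \eqref{eq:cross}, let $g_{ek}=h_{ek}/D_{\pi(e)}$.
Let $A_k=g_{e_0k}>0$, where $e_0$ is the first line on the path to $k$.
Set
\[
\psi_e=\min_{k\succeq e}\frac{g_{ek}}{A_k},\qquad \phi_j=\sum_{e\preceq j}\psi_e,\qquad \Delta_e=\phi_e^2-\phi_{\pi(e)}^2,
\]
with $\phi_0=0$. Note that $\Delta_e\ge\psi_e\phi_e$.
Lemma~\ref{lem:harnack}, applied with $j=e$ to the lines $e$ and $e_0$, gives $\psi_eA_k\le g_{ek}\le H^2\psi_eA_k$ for $k\succeq e$.
By \eqref{eq:green},
\begin{equation}
D_j\phi_{j\wedge k}A_k\le d_{jk}\le H^2D_j\phi_{j\wedge k}A_k .
\label{eq:product}
\end{equation}
Let $\alpha_k=|w_k||\theta_k|D_kA_k$, and let $Y_e^\pm$ be the sum of $\alpha_k$ over the $k\succeq e$ in $E_\pm$.
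Since $|w_{jk}|\ge|\theta_j|d_{jk}$,
\[
\mathcal E_\pm:=\sum_e\Delta_e(Y_e^\pm)^2=\sum_{j,k\in E_\pm}\phi_{j\wedge k}^2\alpha_j\alpha_k\le\sum_{j,k\in E_\pm}C_{jk}.
\]
Consequently,
\begin{equation}
\mathcal E_++\mathcal E_-+\sum_jd_{jj}|w_j|^2\le Q_1 .
\label{eq:budget}
\end{equation}

We now bound $C_{jk}$ from above.
If neither line is upstream of the other, \eqref{eq:product} gives $C_{jk}\le H^4\phi_{j\wedge k}^2\alpha_j\alpha_k$.
If $j\prec k$, there is the additional term $|w_j||w_k|m_{jk}|\theta_k|d_{kj}$.
Lemma~\ref{lem:harnack} gives $m_{jk}\le H|\nu_j|A_k/A_j$, and we have $d_{kj}=d_{jj}D_k/D_j$.
The additional term is thus at most
\[
H|w_j|\,\alpha_k\,\frac{|\nu_j|d_{jj}}{A_jD_j}\le H^3|w_j|\sqrt{d_{jj}\Delta_j}\;\alpha_k .
\]
In the last step we used $|\nu_j|^2/D_j\le g_{jj}\le H^2\psi_jA_j$ and $d_{jj}\le H^2D_j\phi_jA_j$.
Summing over ordered pairs in different classes,
\begin{multline*}
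X\le2H^4\sum_e\Delta_eY_e^+Y_e^-\\
+2H^3\sum_{\pm}\sum_{j\in E_\pm}|w_j|\sqrt{d_{jj}\Delta_j}\;Y_j^\mp .
\end{multline*}
The inequality $2ab\le a^2+b^2$ and \eqref{eq:budget} now give \eqref{eq:cross}.
$\hfill\square$
\end{pf}

\subsection{Self-concordance}

We are ready for the second main result.

\begin{thm}
\label{thm:sc}
Let Assumption~\ref{ass:L} and \eqref{eq:kappa} hold.
At every point of $\Omega$ and in every direction, $F=-\ln\det J$ satisfies
\[
|F'''|\le2M\,(F'')^{3/2},\qquad M=10^7\kappa^9 .
\]
\end{thm}
\begin{pf}
Scale $\dot\xi\ne0$ so that $\max(\Lambda,25\kappa^2Q)=1$.
Then $Q\le1/50$, and Lemma~\ref{lem:lower} gives $2532\,\kappa^6F''\ge1$.
Since $140\cdot2532^{3/2}<2\cdot10^7$, it suffices to show that $|F'''|\le140$.

Let $\ddot w_j=2\sum_k|w_k|^2w_{jk}$ be the $w$-coordinate of $\eta''$.
By Lemma~\ref{lem:3G} and the triangle inequality,
\[
\sum_j\mu_j|\ddot w_j|^2\le(10\kappa Q)^2\le4Q .
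\]
We can therefore choose positive numbers $\omega_j\ge|w_j|^2+|\ddot w_j|^2/4$ such that
\[
\bar\omega:=\sum_j\mu_j\omega_j\le\frac9{100\kappa^2}\le0.045 .
\]
For an $n\times n$ matrix $A$ define
\[
\|A\|^2=\sum_{j,k}A_{jk}^2\,\frac{\mu_j\,\omega_k}{\omega_j\,\mu_k}.
\]
This is the Frobenius norm after a diagonal similarity, so $|\tr NP|\le\|N\|\|P\|$ and $|\tr N^3|\le\|N\|^3$.
By Lemma~\ref{lem:3G}, the matrix with entries $\sqrt{\omega_j}\,|w_{jk}|$ has norm at most $5\kappa\sqrt{\bar\omega}\le3/2$.
The matrix with entries $\omega_j\mu_k$ has norm $\bar\omega$.

For $j\ne k$ we have $|N_{jk}|\le2\sqrt{\omega_j}\,|w_{jk}|$, so $\|N\|^2\le\Lambda+9\le10$.
Since $d_{jk}\le2\gamma_{jk}\le2\mu_k$, we also have
\[
|P_{jk}|=\big|2\ddot w_j\cdot w_{jk}+2|w_j|^2d_{jk}\big|\le4\sqrt{\omega_j}\,|w_{jk}|+4\omega_j\mu_k .
\]
The diagonal entries of $P$ are nonnegative and add up to $4Q$.
Hence $\|P\|\le6+4\bar\omega+4Q\le7$.
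Finally, the Cauchy--Schwarz inequality gives $\sum_{j,k}\mu_j|N_{jk}|\omega_k\le\|N\|\bar\omega$.
By \eqref{eq:F3},
\[
|F'''|\le2\cdot10^{3/2}+21\sqrt{10}+12\sqrt{10}\,\bar\omega<140 .
\]
$\hfill\square$
\end{pf}

We have not optimized $M$, and its value is too large for numerical use.
The content of the theorem is that $M$ does not depend on the number of buses, the topology, the magnitudes of the impedances, or the distance from collapse.

\section{Applications and limits of the results}
\label{sec:appl}

\subsection{Practical voltage stability constraints}

The first corollary involves no unspecified or conservative constants.

\begin{cor}
Under Assumption~\ref{ass:L} or~\ref{ass:U} the following hold.
\begin{itemize}
\item[i)] For every threshold, $\{\xi\in\Omega:\VSI\ge\VSI_{\min}\}$ is convex, and it remains convex when lower voltage limits are added.
In particular, a polytope of demands obeys these constraints if and only if its vertices do.
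\item[ii)] For all $\xi,\tilde\xi\in\Omega$,
\[
e^{\VSI(\tilde\xi)-\VSI(\xi)}\le1+\nabla\VSI(\xi)^T(\tilde\xi-\xi).
\]
Hence, if the index has slope $-c<0$ in a direction $\dot\xi$, then $\xi+\tau\dot\xi\notin\Omega$ for all $\tau\ge1/c$.
\item[iii)] On a compact convex subset of $\mathcal P$ that meets $\Omega$, the index has exactly one local maximizer, which is global.
\end{itemize}
\end{cor}
\begin{pf}
Each $v_j$ is concave on $\Omega$, because $\eta''$ is a nonnegative combination of the $\eta^k$ and $d_{jk}\ge0$.
The rest follows directly from Theorem~\ref{thm:concave}.
$\hfill\square$
\end{pf}

Part ii) turns the slope of the index at one operating point into a half-space that contains all stable demands.
The second corollary gives an inner estimate from the curvature.

\begin{cor}
Let Assumption~\ref{ass:L} and \eqref{eq:kappa} hold.
\begin{itemize}
\item[i)] If $\xi\in\Omega$, $\xi+\dot\xi\in\mathcal P$, and $M^2\,\dot\xi^T\nabla^2F(\xi)\,\dot\xi<1$, then $\xi+\dot\xi\in\Omega$.
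\item[ii)] For fixed $v_0$, the function
\[
-M^2n\,\VSI-\sum_j(\ln p_j+\ln q_j)
\]
is a self-concordant barrier for the set of voltage stable demands, with parameter at most $(M^2+2)n$.
\end{itemize}
\end{cor}
\begin{pf}
Along the segment in i), $(F'')^{-1/2}$ is $M$-Lipschitz by Theorem~\ref{thm:sc}, and its initial value exceeds $M$.
So $F''$ and $F$ stay bounded, and by Theorem~\ref{thm:concave} ii) the segment cannot leave $\Omega$.
Part ii) combines Theorem~\ref{thm:sc} with Theorem~\ref{thm:concave} ii) and iii), and with the rule that barrier parameters add \citep{Nesterov1994}.
$\hfill\square$
\end{pf}

The path-following theory of \cite{Nesterov1994} thus applies directly in the space of demands.
Every iterate corresponds to a voltage stable solution of the exact power flow equations.

\subsection{Two three-bus examples}

Consider the feeder $0$--$1$--$2$ with $v_0=1$, $z_1=(1,0)$ and $z_2=(0,x)$, where $x>0$.
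The identities \eqref{eq:resp}--\eqref{eq:F3} only require positive voltages and $\lambda_j>0$, so they apply to both examples.

\emph{Generation with different R/X ratios.}
Let $s_2=0$ and $s_1=(0,-q)$, with $q>0$ small, and take the solution close to the flat one.
Consider the direction $\dot s_2=-\dot s_1=(1,0)$.
Then $w_1=0$, $w_2=(1,0)$ and $N=0$, so $F''=4(\gamma_{12}+\gamma_{22})$.
Here $\theta_2=0$, $t_2=z_2/v_1$, $\theta_1=(0,-q)$, $\nu_1=(1,-q/v_1)$, and $0<\lambda_1<1$.
Therefore
\begin{gather*}
d_{12}=-\frac{2qx}{v_1^2\lambda_1},\qquad \gamma_{22}=d_{12}+\frac{x^2}{v_1^2},\\
\gamma_{12}=d_{11}\Big(q^2d_{12}-\frac{qx}{v_1}\Big)+\frac{d_{12}}2 .
\end{gather*}
For $x\le2q$ both $\gamma_{12}$ and $\gamma_{22}$ are negative, and so is $F''$.
An arbitrarily small amount of generation can thus destroy concavity in a suitable network.
Theorem~\ref{thm:concave} is false if both assumptions are dropped.

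\emph{Extreme R/X ratios.}
At the flat solution, take $\dot s_1=(-1/x,1)$ and $\dot s_2=(1/x,0)$.
Then $w_1=(0,1)$, $w_2=(1/x,0)$, $\mu_1=3/2$, $\mu_2=x^2$ and $P_{21}=2/x^2$.
The only nonzero entry of $N$ is $N_{12}=2x$.
Lemma~\ref{lem:deriv} gives
\[
F''=10,\qquad F'''=48/x .
\]
By continuity, $F'''/(F'')^{3/2}$ is unbounded even among networks whose resistances and reactances are all positive.
The constant in Theorem~\ref{thm:sc} must therefore depend on $\kappa$.

\section{Conclusions}

For radial networks with nonnegative demands or with a uniform R/X ratio, we have shown that the exact log-determinant index is strictly concave up to voltage collapse.
The operating rule of \cite{Aolaritei2016} is therefore a convex constraint in both cases.
For nonnegative demands and R/X ratios bounded away from zero and infinity, we have also shown that $-\ln\det J$ is self-concordant, uniformly in the size and topology of the network.
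Three questions remain open.
\begin{itemize}
\item The correct order of $M$ as a function of $\kappa$ is unknown. A small constant would make the inner estimate useful for monitoring.
\item With generation and a uniform R/X ratio, we have proved concavity but not self-concordance.
\item With different R/X ratios, it would be useful to know how much reverse flow a given feeder tolerates before concavity is lost.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Aolaritei et~al.(2016)]{Aolaritei2016}
L.~Aolaritei, S.~Bolognani, and F.~D\"orfler.
A distributed voltage stability margin for power distribution networks.
arXiv:1612.00207, 2016.

\bibitem[Aolaritei et~al.(2018)]{Aolaritei2018}
L.~Aolaritei, S.~Bolognani, and F.~D\"orfler.
Hierarchical and distributed monitoring of voltage stability in distribution networks.
\emph{IEEE Trans. Power Syst.}, 33(6):6705--6714, 2018.

\bibitem[Baran and Wu(1989)]{Baran1989}
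M.~E. Baran and F.~F. Wu.
Optimal sizing of capacitors placed on a radial distribution system.
\emph{IEEE Trans. Power Del.}, 4(1):735--743, 1989.

\bibitem[Bolognani and Zampieri(2016)]{Bolognani2016}
S.~Bolognani and S.~Zampieri.
On the existence and linear approximation of the power flow solution in power distribution networks.
\emph{IEEE Trans. Power Syst.}, 31(1):163--172, 2016.

\bibitem[Cui and Sun(2017)]{Cui2018}
B.~Cui and X.~A. Sun.
A new voltage stability-constrained optimal power flow model: sufficient condition, SOCP representation, and relaxation.
arXiv:1705.10372, 2017.

\bibitem[Dai(2026)]{Dai2026}
X.~Dai.
DistFlow and its conic relaxation: regularity, monotonicity, and hybrid exactness via graph decomposition.
arXiv:2610.41220, 2026.

\bibitem[Dvijotham et~al.(2015)]{Dvijotham2015}
K.~Dvijotham, S.~Low, and M.~Chertkov.
Convexity of energy-like functions: theoretical results and applications to power system operations.
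arXiv:1501.04052, 2015.

\bibitem[Dvijotham et~al.(2017a)]{Dvijotham2017}
K.~Dvijotham, E.~Mallada, and J.~W. Simpson-Porco.
High-voltage solution in radial power networks: existence, properties and equivalent algorithms.
arXiv:1706.05290, 2017.

\bibitem[Dvijotham et~al.(2017b)]{Nguyen2017}
K.~Dvijotham, H.~Nguyen, and K.~Turitsyn.
Solvability regions of affinely parameterized quadratic equations.
arXiv:1703.08881, 2017.

\bibitem[Dymarsky and Turitsyn(2018)]{Dymarsky2018}
A.~Dymarsky and K.~Turitsyn.
Convexity of solvability set of power distribution networks.
arXiv:1803.11197, 2018.

\bibitem[Farivar and Low(2013)]{Farivar2013}
M.~Farivar and S.~H. Low.
Branch flow model: relaxations and convexification, Part~I.
\emph{IEEE Trans. Power Syst.}, 28(3):2554--2564, 2013.

\bibitem[Gan et~al.(2015)]{Gan2015}
L.~Gan, N.~Li, U.~Topcu, and S.~H. Low.
Exact convex relaxation of optimal power flow in radial networks.
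\emph{IEEE Trans. Autom. Control}, 60(1):72--87, 2015.

\bibitem[Nesterov and Nemirovskii(1994)]{Nesterov1994}
Y.~Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}.
SIAM, 1994.

\bibitem[Van~Cutsem and Vournas(1998)]{Cutsem1998}
T.~Van~Cutsem and C.~Vournas.
\emph{Voltage Stability of Electric Power Systems}.
Kluwer, 1998.

\end{thebibliography}

\end{document}
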